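\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bdelta}{\boldsymbol{\Delta}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Regret Bounds for\\
Information Directed Sampling with Graph Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Bayesian multi-armed bandits in which playing an action also reveals the rewards of its neighbors in a time-varying graph. Liu, Buccapatnam and Shroff proved that Thompson Sampling and two Information Directed Sampling policies have regret at most $\sqrt{\frac12 H\sum_t\chi_t}$, where $\chi_t$ is the clique cover number at time $t$ and $H$ is the prior entropy of the optimal action. We give a short, self-contained proof of this theorem and of its random graph counterpart, with the same constants. For Thompson Sampling, the proof applies Jensen's inequality once to an exponential supermartingale. For the other policies, we put likelihood ratios in place of the exponential factors. The proof does without the chain rule, the superadditivity of mutual information, Pinsker's inequality and the Cauchy--Schwarz inequality.
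\end{abstract}

\section{Introduction}
In a Multi-Armed Bandit problem, a decision maker repeatedly plays one of $K$ actions with unknown reward distributions, and tries to earn nearly as much as the best action would.

In this work, we consider graph feedback~\cite{mannor,caron}, under which a play also reveals the rewards of neighboring actions. For example, a sensor that is polled may forward the readings of the sensors around it.

Liu, Buccapatnam and Shroff~\cite{lbs} quantify the benefit of this feedback for Thompson Sampling (TS)~\cite{thompson} and for policies based on Information Directed Sampling (IDS)~\cite{ids}. Their main result replaces $K$ in the Bayesian regret bound by the clique cover number. The proof passes through the entropy that the posterior loses in a round. It compares this loss with the information in single observations (superadditivity), then with squared differences of means (Pinsker), then with the squared regret (Cauchy--Schwarz). Finally it adds up the rounds (Cauchy--Schwarz and the chain rule). We show that the posterior entropy need not be tracked at all. Our contributions are as follows.
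\begin{itemize}
\item For TS, we exhibit a supermartingale whose expected logarithm at the optimal action \emph{equals} a multiple of the regret minus a graph term. The regret bound is then the single line~\eqref{eqn:oneline}.
\item We extend the argument to the IDS policies, and so obtain all three regret theorems of~\cite{lbs} with their constants. One elementary lemma and one identity serve all policies and both graph models.
\end{itemize}

\section{Related Work}
The information ratio method is due to Russo and Van Roy~\cite{ids,rvr}. It was applied to graph feedback in~\cite{tossou} and then in~\cite{lbs}. The closest work, and the shortest earlier route to the theorem that we know, is that of Liu, Zheng and Shroff~\cite{lzs}. They bound the information ratio by $Q_t/2$, with $Q_t$ as in~\eqref{eqn:Q}, and note that $Q_t$ is at most the clique cover number. This shortens the graph part of the argument and keeps the information ratio framework. We keep their graph part and replace the framework. For deterministic graphs, the bound~\eqref{eqn:general} is theirs. The comparison of the IDS policies with TS is from~\cite{lbs}.

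Bubeck and Sellke~\cite{bubeck} analyze TS on graphs with dependent rewards, using an information ratio built on coordinate entropy. Zimmert and Lattimore~\cite{zimmert} bring importance weights and a learning rate into the analysis of TS, as we do. They work through the stability of mirror descent and a telescoping sum of Bregman divergences. The weights that we use come from non-stochastic graph bandits~\cite{mannor,alon}.

Our tools are classical. Lemma~\ref{lem:kelly} is Kelly's gambling interpretation of mutual information~\cite{kelly}, a form of the Gibbs variational inequality, and the exponential factors are Hoeffding's~\cite{hoeffding}. The same pair underlies a standard proof of Pinsker's inequality~\cite{blm} and the selection bias bound of Russo and Zou~\cite{russozou}. Seldin et al.~\cite{seldin} apply a change of measure to importance-weighted martingales in frequentist bandits. What we add is the choice of factors in Proposition~\ref{prop:identity}, which makes the Bayesian regret appear exactly, and the product in Proposition~\ref{prop:product}, which handles all rounds and side observations at once.

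\section{Problem Formulation}
We use the model of~\cite{lbs}. Logarithms are natural.

\subsection{Stochastic Bandit Model}
Let $\cK=\{1,\ldots,K\}$. A distribution $p^*$ on $[0,1]^K$ is drawn from a known prior. Given $p^*$, the reward vectors $(Y_{t,a})_{a\in\cK}$, $t\geq1$, are i.i.d.\ with law $p^*$. Let $A^*\in\arg\max_a\E[Y_{t,a}\mid p^*]$. The Bayesian regret of the actions $A_1,\ldots,A_T$ is
\[
\E[R(T)]=\E\sum_{t=1}^T\left(Y_{t,A^*}-Y_{t,A_t}\right).
\]

\subsection{Graph Feedback Model}
At time $t$, the rewards in a set $\cN_t\subseteq\cK$ are revealed. A known matrix $\bG_t$ with unit diagonal gives the probability $\bG_t(i,a)$ that playing $i$ reveals $a$.

\textbf{Deterministic graph.} Here $\bG_t$ is the adjacency matrix of a directed or undirected graph. A clique is a set $C$ with $\bG_t(i,a)=1$ for all $i,a\in C$. The clique cover number $\chi(\bG_t)$ is the least number of cliques that partition $\cK$.

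\textbf{Erd\H{o}s-R\'enyi random graph.} Here $\bG_t(i,a)=r_t$ for $i\neq a$, and the edges are drawn after the action is chosen.

\subsection{Randomized Policies}
Let $\cF_t$ be generated by the actions and observations before time $t$. The subscript in $\PP_t$, $\E_t$ and $I_t$ denotes conditioning on $\cF_t$. A policy draws $A_t$ from an $\cF_t$-measurable distribution $\bpi_t$. This draw and the edges use fresh randomness, so under $\PP_t$ the pair $(A_t,\cN_t)$ is independent of $(A^*,(Y_{t,a})_a)$. Define
\[
\balpha_t(a)=\PP_t(A^*=a),\qquad \mu_t(a)=\E_tY_{t,a},\qquad
\bdelta_t(a)=\E_tY_{t,A^*}-\mu_t(a)\geq0.
\]
Then $\E[R(T)]=\E\sum_t\bpi_t^\top\bdelta_t$. The prior entropy is $H(\balpha_1)=-\E\log\balpha_1(A^*)$. The mutual information between $A^*$ and an observation $X$ is the expected log-density of their joint law with respect to the product of the marginals, that is,
\begin{equation}\label{eqn:L}
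I(A^*;X)=\E\log L(A^*),\qquad L(b)=\frac{\PP(A^*=b\mid X)}{\PP(A^*=b)},
\end{equation}
where $L(b)=1$ if $\PP(A^*=b)=0$. Let $\bh_t(a)=I_t(A^*;Y_{t,a})$.

As in~\cite{lbs}, the rewards of different actions are independent at each time, in the sense that
\begin{equation}\label{eqn:indep}
Y_{t,1},\ldots,Y_{t,K}\ \text{are independent under }\PP_t.
\end{equation}
This holds whenever $p^*$ is a product of independently drawn marginals. The assumption is stated in~\cite{lbs} without naming the measure, and is used in the form~\eqref{eqn:indep} in the proof of Proposition~1 there. Appendix~\ref{app:example} shows that the main theorem is false if independence is only assumed unconditionally or given $p^*$. For TS, we need no independence across actions.

\section{Algorithms}
We recall the four policies of~\cite{lbs}. Each minimum is over distributions $\bpi$ on $\cK$, with $0/0=0$ and $x/0=\infty$ for $x>0$.

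\textbf{TS-N policy} takes $\bpi_t=\balpha_t$.

\textbf{IDS-N policy} minimizes $(\bpi^\top\bdelta_t)^2/(\bpi^\top\bG_t\bh_t)$.

\textbf{IDSN-LP policy} minimizes $\bpi^\top\bdelta_t$ subject to $\bpi^\top\bG_t\bh_t\geq\balpha_t^\top\bG_t\bh_t$.

\textbf{IDS-LP policy} minimizes $\bpi^\top\bdelta_t$ subject to $\bpi^\top\bG_t\bh_t\geq\balpha_t^\top\bh_t$.

\noindent The distribution $\balpha_t$ is feasible in all three problems.

\section{Regret Analysis}
We first give a bound for a general feedback matrix, and then specialize it to the two graph models. All proofs are in Appendix~\ref{app:proof}.

\begin{definition}
A \emph{bet} on an observation $X$ is a family $(Z(b))_{b\in\cK}$ of nonnegative functions of $X$ with $\E Z(b)\leq1$ for each $b$. Its \emph{value} is $\E\log Z(A^*)$.\footnote{Since $\log Z(A^*)\leq\sum_bZ(b)$, the logarithm has an integrable positive part. Values therefore exist in $[-\infty,\infty)$, and linearity and the tower rule apply to them.}
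\end{definition}

For example, $L$ in~\eqref{eqn:L} is a bet of value $I(A^*;X)$. No bet does better.

\begin{lemma}[Kelly]\label{lem:kelly}
Every bet $Z$ on $X$ satisfies $\E\log Z(A^*)\leq I(A^*;X)\leq H(\balpha_1)$.
\end{lemma}

A bet on $Y_{t,a}$ \emph{at time $t$} is defined in the same way with $\E_t$ in place of $\E$, and may depend on the history. Multiplying such bets over all observed rewards gives one bet on the whole history. This yields the next result.

\begin{proposition}\label{prop:product}
For each $t$ and $a$, let $Z_{t,a}$ be a bet on $Y_{t,a}$ at time $t$, with finite value $\bv_t(a)$. Then, under any policy,
\[
\E\sum_{t=1}^T\bpi_t^\top\bG_t\bv_t\leq H(\balpha_1).
\]
Assumption~\eqref{eqn:indep} is not needed if $Z_{t,a}(b)=1$ whenever $b\neq a$.
\end{proposition}

It remains to find bets whose value is the regret. Let
\begin{equation}\label{eqn:Q}
q_t(a)=\sum_{i\in\cK}\balpha_t(i)\bG_t(i,a),\qquad
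Q_t=\E_t\frac1{q_t(A^*)}=\sum_{a:\,\balpha_t(a)>0}\frac{\balpha_t(a)}{q_t(a)}.
\end{equation}
Thus $q_t(a)$ is the probability that TS-N observes $a$. Since $\balpha_t(a)\leq q_t(a)\leq1$, we have $1\leq Q_t\leq K$. We let each action bet that its own reward will exceed its posterior mean, with a stake inversely proportional to $q_t(a)$.

\begin{proposition}\label{prop:identity}
Fix $t$ and $\eta\geq0$. Let $\lambda_a=\eta/q_t(a)$, or $\lambda_a=0$ if $q_t(a)=0$. Then
\[
Z_{t,a}(a)=\exp\left(\lambda_a(Y_{t,a}-\mu_t(a))-\lambda_a^2/8\right),\qquad Z_{t,a}(b)=1\quad(b\neq a)
\]
defines a bet on $Y_{t,a}$ at time $t$, and the values of these bets satisfy
\begin{equation}\label{eqn:identity}
\balpha_t^\top\bG_t\bv_t=\eta\,\balpha_t^\top\bdelta_t-\eta^2Q_t/8.
\end{equation}
\end{proposition}

The two propositions combine into a unified bound.

\begin{theorem}\label{thm:general}
Under either graph model, each of TS-N, IDS-N and IDSN-LP satisfies
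\begin{equation}\label{eqn:general}
\E[R(T)]\leq\sqrt{\frac12\sum_{t=1}^T\E[Q_t]\,H(\balpha_1)},
\end{equation}
and IDS-LP satisfies $\E[R(T)]\leq\sqrt{KTH(\balpha_1)/2}$.
\end{theorem}

For TS-N, the whole argument unwinds as follows. By Hoeffding's lemma,
\[
W(a)=\exp\sum_{t\leq T:\,a\in\cN_t}\left(\frac{\eta\,(Y_{t,a}-\mu_t(a))}{q_t(a)}-\frac{\eta^2}{8q_t(a)^2}\right)
\]
has mean at most one for each $a$. The probability of $a\in\cN_t$ cancels one factor $1/q_t(a)$, so Jensen's inequality gives
\begin{equation}\label{eqn:oneline}
\eta\,\E[R(T)]-\frac{\eta^2}8\sum_t\E Q_t-H(\balpha_1)
=\E\log\big(\balpha_1(A^*)W(A^*)\big)\leq\log\sum_a\balpha_1(a)\E W(a)\leq0.
\end{equation}
Optimizing over $\eta$ yields~\eqref{eqn:general}.

\subsection{Deterministic Graph}
Each clique contributes at most one to $Q_t$. This gives the main theorem, which is Theorem~2 of~\cite{lbs}.

\begin{theorem}\label{thm:determ}
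For every sequence of deterministic graphs, directed or undirected, each of TS-N, IDS-N and IDSN-LP satisfies
\[
\E[R(T)]\leq\sqrt{\sum_{t=1}^T\frac{\chi(\bG_t)}2H(\balpha_1)}.
\]
\end{theorem}

For an undirected graph, $Q_t$ is also at most the independence number~\cite[Lemma~3]{mannor}. So Theorem~\ref{thm:general} recovers the sharper bound of~\cite{lzs} for such graphs as well.

\subsection{Erd\H{o}s-R\'enyi Random Graph}
In this model, $Q_t$ is largest when $\balpha_t$ is uniform. This gives Theorem~3 of~\cite{lbs}.

\begin{theorem}\label{thm:random}
For every sequence $r_1,r_2,\ldots$ in $[0,1]$, each of TS-N, IDS-N and IDSN-LP satisfies
\[
\E[R(T)]\leq\sqrt{\sum_{t=1}^T\frac K{2(Kr_t+1-r_t)}H(\balpha_1)}.
\]
\end{theorem}

\section{Conclusion}
We have derived the regret bounds of~\cite{lbs} by evaluating a product of bets at the optimal action. Mutual information and independence across actions are needed only because the IDS policies are defined through $\bG_t\bh_t$.

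Like the earlier proofs, ours only shows that IDS inherits the guarantee of TS. It does not explain the advantage of IDS in the experiments of~\cite{lbs}. Since Proposition~\ref{prop:product} holds for every policy and every choice of bets, it is natural to ask whether stakes adapted to IDS can capture that advantage.

\appendix
\section{Proof}\label{app:proof}
Besides Jensen's inequality, we use one fact.

\begin{fact}[Hoeffding's lemma]\label{fact:hoeffding}
If $Y\in[0,1]$ and $\lambda\in\mathbb{R}$, then $\log\E e^{\lambda(Y-\E Y)}\leq\lambda^2/8$.
\end{fact}
Indeed, the left side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of $Y$ under a tilted law, which is at most $1/4$.

\subsection{Proof of Lemma~\ref{lem:kelly}}
\begin{proof}
We have $\PP(A^*=b\mid X)=\balpha_1(b)L(b)$. Hence $L(A^*)>0$ almost surely, and conditioning on $X$ gives
\[
\E\frac{Z(A^*)}{L(A^*)}\leq\sum_b\balpha_1(b)\,\E Z(b)\leq1.
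\]
By Jensen's inequality, $\E\log(Z(A^*)/L(A^*))\leq0$, which is the first claim. The second follows from $L(A^*)\leq1/\balpha_1(A^*)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:product}}
\begin{proof}
Let $W(b)=\prod_{t=1}^T\prod_{a\in\cN_t}Z_{t,a}(b)$. The factor from round $t$ is $\cF_{t+1}$-measurable, and
\[
\E_t\Big[\prod_{a\in\cN_t}Z_{t,a}(b)\,\Big|\,\cN_t\Big]=\prod_{a\in\cN_t}\E_tZ_{t,a}(b)\leq1.
\]
The equality uses that $\cN_t$ is independent of the rewards under $\PP_t$, together with either~\eqref{eqn:indep} or the fact that only the term $a=b$ can differ from one. So $\E W(b)\leq1$, and $W$ is a bet on the history. Since $\cN_t$ is independent of $(A^*,Y_{t,a})$ under $\PP_t$, its value is
\[
\sum_{t,a}\E\big[\one\{a\in\cN_t\}\log Z_{t,a}(A^*)\big]
=\E\sum_{t,a}\PP_t(a\in\cN_t)\,\bv_t(a)=\E\sum_t\bpi_t^\top\bG_t\bv_t.
\]
By Lemma~\ref{lem:kelly}, this is at most $H(\balpha_1)$.
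\end{proof}

\subsection{Proof of Proposition~\ref{prop:identity}}
\begin{proof}
By Fact~\ref{fact:hoeffding}, $Z_{t,a}$ is a bet. Its value is $\bv_t(a)=\E_t[\one\{A^*=a\}\log Z_{t,a}(a)]$. Therefore
\[
\balpha_t^\top\bG_t\bv_t=\sum_aq_t(a)\bv_t(a)
=\E_t\Big[\eta\big(Y_{t,A^*}-\mu_t(A^*)\big)-\frac{\eta^2}{8q_t(A^*)}\Big]
=\eta\,\balpha_t^\top\bdelta_t-\frac{\eta^2}8Q_t,
\]
where the last step uses $\E_t\mu_t(A^*)=\sum_a\balpha_t(a)\mu_t(a)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Let $S=\sum_t\E Q_t$. It suffices to prove
\begin{equation}\label{eqn:goal}
\eta\,\E[R(T)]-\eta^2S/8\leq H(\balpha_1)\qquad\text{for all }\eta\geq0,
\end{equation}
since $\eta=4\E[R(T)]/S$ then gives~\eqref{eqn:general}.

For TS-N, \eqref{eqn:goal} is Proposition~\ref{prop:product} applied to the bets of Proposition~\ref{prop:identity}.

For the other policies, recall that $\bh_t(a)$ is the value of the bet $L$ on $Y_{t,a}$ at time $t$. Lemma~\ref{lem:kelly}, applied under $\PP_t$, gives $\bh_t\geq\bv_t$. By~\eqref{eqn:identity}, the distribution $\bpi=\balpha_t$ therefore satisfies
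\begin{equation}\label{eqn:round}
\bpi^\top\bG_t\bh_t\geq\eta\,\bpi^\top\bdelta_t-\eta^2Q_t/8\qquad\text{for all }\eta\geq0.
\end{equation}
So does IDSN-LP, whose left side is no smaller and whose right side is no larger. So does IDS-N, because maximizing over $\eta$ shows that~\eqref{eqn:round} is equivalent to $(\bpi^\top\bdelta_t)^2/(\bpi^\top\bG_t\bh_t)\leq Q_t/2$. Now sum~\eqref{eqn:round} over $t$ and take expectations. Proposition~\ref{prop:product}, applied to the bets $L$, bounds the left side by $H(\balpha_1)$. This is~\eqref{eqn:goal}.

For IDS-LP, use~\eqref{eqn:identity} with the identity matrix in place of $\bG_t$. This gives $\balpha_t^\top\bh_t\geq\eta\,\balpha_t^\top\bdelta_t-\eta^2K/8$. Hence IDS-LP satisfies~\eqref{eqn:round} with $K$ in place of $Q_t$, and we conclude as before with $S=KT$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:determ}}
\begin{proof}
If $a$ lies in a clique $C$, then $q_t(a)\geq\sum_{i\in C}\balpha_t(i)$. So the terms of $Q_t$ indexed by $C$ sum to at most one, and $Q_t\leq\chi(\bG_t)$. Apply Theorem~\ref{thm:general}.
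\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}
\begin{proof}
If $r_t>0$, then $Q_t=\sum_af(\balpha_t(a))$ for the concave function $f(x)=x/(r_t+(1-r_t)x)$. So $Q_t\leq Kf(1/K)=K/(Kr_t+1-r_t)$. If $r_t=0$, the required bound is $Q_t\leq K$. Apply Theorem~\ref{thm:general}.
\end{proof}

\section{The Independence Assumption}\label{app:example}
This appendix is not used in the proofs. It gives an instance in which the rewards of each round are independent, both unconditionally and given $p^*$, yet IDS-N and IDSN-LP violate the bound of Theorem~\ref{thm:determ}. So neither condition can replace~\eqref{eqn:indep}.

Let $T=1000$ and let $\theta$ be uniform on $\{1/4,3/4\}$. Action~1 is Bernoulli$(\theta)$ and action~2 always pays $2/3$. Given $\theta$, let $s_2,\ldots,s_T$ be independent bits, each equal to $\one\{\theta=3/4\}$ with probability $\rho$, where $\rho/(1-\rho)=(4/3)^{1/T}$. The remaining actions form disjoint groups $D_2,\ldots,D_T$. An action $a\in D_u$ pays
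\[
Y_{t,a}=\big(2J_{t,a}+(k_a\oplus J_{t,a}s_u)\big)/6\leq1/2,
\]
where all $k_a$ and $J_{t,a}$ are independent fair bits and $\oplus$ is addition modulo two. The law $p^*$ is determined by $(\theta,s,k)$, and the rewards are independent given $p^*$. Within a round they are also unconditionally independent, since the bits $k_a$ mask $s$. We have $A^*=1$ if $\theta=3/4$, and $A^*=2$ otherwise. The first graph is complete. For $t\geq2$, the graph is the disjoint union of the cliques $\{2\}\cup\bigcup_{u\leq t}D_u$ and $\{1\}\cup\bigcup_{u>t}D_u$.

Suppose that action~2 was played in rounds $2,\ldots,t-1$. The history then depends on $\theta$ only through $Y_{1,1}$ and $s$, which change its odds by factors of at most $3$ and $4/3$. So $\balpha_t(1)\in[1/5,4/5]$ and $\mu_t(1)\leq13/20<2/3$. Thus action~2 is the unique minimizer of $\bdelta_t$, and $\bdelta_t(2)>0$.

Each $a\in D_t$ has been seen only once, so the history is independent of $s_t$ given $\theta$. The reward $Y_{t,a}$ reveals $s_t$ if $J_{t,a}\neq J_{1,a}$, and repeats $Y_{1,a}$ otherwise. Hence $\bh_t(a)=\frac12I_t(A^*;s_t)\geq\delta$, where $\delta>0$ depends only on $\rho$ because $\balpha_t(1)\in[1/5,4/5]$. Choose the group sizes backwards from $T$ so that $\delta|D_t|\geq1+\sum_{u>t}|D_u|$. Every entry of $\bh_t$ is at most $\log2<1$, so action~2 also maximizes $\bG_t\bh_t$.

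By induction, both policies play action~2 in every round $t\geq2$. Their regret is at least $(T-1)/24>41$, whereas the bound of Theorem~\ref{thm:determ} is at most $\sqrt{T\log2}<27$.
\end{document}
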